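\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\T}{\mathcal{T}}

\title{With Ties and Many Alternatives, SD-Efficiency and Strong SD-Participation Rule Out Fair Share}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Random serial dictatorship and the RMEC rule of Aziz, Luo, and Rizkallah reward participation and give each of $n$ agents her fair share: probability at least $1/n$ on her best alternatives. Neither is efficient with respect to stochastic dominance (SD). We prove that this is unavoidable when preferences may contain ties and there are sufficiently many alternatives. There is a constant $\delta>0$ such that, for large $n$ and a number of alternatives large enough in terms of $n$, every SD-efficient rule with strong SD-participation leaves some agent a share of at most $n^{-1-\delta}$ in some profile with at most $n$ agents. Neither anonymity nor neutrality is assumed. For the stronger axiom of proportional share, 253 alternatives suffice for an impossibility. With more alternatives, three indifference classes per agent suffice, whereas two classes are known to admit a rule.
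\end{abstract}

\section{Introduction}

A group that divides time or money among public alternatives has three natural demands on its voting rule. The division should waste nothing, no agent should lose by casting a vote, and every agent should see some of the resource go to alternatives she likes best. We study whether these demands of \emph{efficiency}, \emph{participation}, and \emph{fairness} can be met together.

The setting is that of \emph{probabilistic social choice functions (PSCFs)}, which map ordinal preferences to a lottery over the alternatives. Agents compare lotteries by stochastic dominance (SD). \emph{Strong SD-participation}~\cite{BBH15} says that voting is at least as good as abstaining for every utility function that agrees with the agent's ranking. \emph{Fair share}~\cite{BMS05} says that each of the $n$ agents receives probability at least $1/n$ on her best alternatives. \emph{Proportional share}~\cite{Dud15} extends this guarantee to coalitions.

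On two important domains, all demands can be met. Random dictatorship meets them for strict preferences, and the Nash product rule meets them for dichotomous preferences~\cite{ABM20,BBG22}. For general weak orders, each known rule gives something up (Table~\ref{tab}). Aziz, Luo, and Rizkallah~\cite{ALR18} came close with Rank Maximal Equal Contribution (RMEC). Like random serial dictatorship (RSD), it satisfies proportional share and very strong SD-participation. It is also SD-efficient whenever RSD is, and on almost all profiles in their experiments. One may therefore hope that a better rule removes the remaining inefficiency. We show that none does.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
 & \ RSD\ & \ RMEC\ & \ Borda\ & \ Proposition~\ref{prop:nash}\ \\
\midrule
SD-efficient & -- & -- & + & + \\
Ex post efficient & + & + & + & + \\
\midrule
Strong SD-participation & + & + & + & -- \\
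SD-participation & + & + & + & + \\
\midrule
Proportional share & + & + & -- & + \\
Fair share & + & + & -- & + \\
\bottomrule
\end{tabular}
\medskip
\caption{PSCFs for weak orders. Borda denotes the uniform lottery over Borda winners. By Theorem~\ref{thm:fair}, no rule has SD-efficiency, strong SD-participation, and fair share for all numbers of alternatives.}
\label{tab}
\end{table}

\paragraph{Contributions}
Our main result is that SD-efficiency, strong SD-participation, and fair share are incompatible for weak orders over sufficiently many alternatives. Relaxing fair share by a constant factor does not help. There is $\delta>0$ such that, for large $n$ and enough alternatives, the first two axioms force some agent's share down to $n^{-1-\delta}$ in a profile with at most $n$ agents (Theorem~\ref{thm:fair}). The proof gives a tiny $\delta$ and needs a very large number of alternatives.

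For proportional share, a second construction gives sharper boundaries (Theorem~\ref{thm:prop}). The impossibility holds for every $m\ge253$ alternatives. For larger $m$, it holds even if every agent has at most three indifference classes, so the positive result for two classes cannot be extended.

Neither theorem assumes anonymity, neutrality, continuity, or tractability. Both use only a weak consequence of SD-efficiency: no \emph{two} alternatives in the support can be replaced by two that are unanimously better. Ex post efficiency is the same condition for \emph{one} alternative. In this sense the efficiency guarantee of RMEC and RSD is the best possible. Finally, weakening strong SD-participation to SD-participation restores compatibility (Proposition~\ref{prop:nash}).

\section{Related Work}

The study of incentives for PSCFs goes back to Gibbard~\cite{Gib77}; see Brandt~\cite{Bra17} for a survey. Brandl, Brandt, and Hofbauer~\cite{BBH15} introduced the participation notions used here and established them for RSD and Borda. They asked whether SD-efficiency is compatible with very strong SD-participation. Our results do not decide that question, but they show that any rule with both properties must violate fair share.

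Earlier impossibilities for participation rest on other axioms. Moulin~\cite{Mou88} assumed Condorcet consistency, and Brandt, Geist, and Peters~\cite{BGP17} extended his theorem to strong SD-participation. Brandl et al.~\cite{BBH15} proved impossibilities for majoritarian rules. Brandt, Lederer, and Suksompong~\cite{BLS23} considered anonymous and neutral rules under the pairwise comparison extension, whose efficiency notion is stronger than SD-efficiency. Efficiency and fairness are also known to conflict with \emph{strategyproofness}, even for dichotomous preferences~\cite{BMS05,BBPS21}.

The closest work concerns the Nash product rule. For dichotomous preferences, Aziz, Bogomolnaia, and Moulin~\cite{ABM20} showed that it combines efficiency, strict participation, and strong group guarantees. Brandl et al.~\cite{BBG22} strengthened the participation guarantee and extended it to cardinal utilities. They also proved that efficiency conflicts with spending each agent's contribution on her best alternatives only. That result uses efficiency for the reported utilities. It has no direct ordinal analogue, since SD-efficiency is compatible with proportional share (Proposition~\ref{prop:nash}).

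Two ingredients of our proofs have precedents. Two-for-two exchanges underlie the standard examples that separate ex post efficiency from SD-efficiency~\cite{ABB13}. Averaging over a random instance whose structure is hidden when some agents are absent is the method that Immorlica, Mahdian, and Mirrokni~\cite{IMM08} used for cross-monotonic cost sharing.

\section{Preliminaries}

Let $A$ be a set of $m$ alternatives and write $[k]=\{1,\dots,k\}$. A \emph{profile} $P$ consists of a finite set of agents, drawn from $\mathbb N$, and a weak order over $A$ for each of them. We write $|P|$ for the number of agents, and $P+i$ and $P-i$ for the addition and deletion of an agent. A PSCF $f$ assigns a lottery over $A$ to every nonempty profile.

We give a weak order by listing its indifference classes from best to worst. Empty classes are ignored, and $*$ stands for all alternatives not listed. The first class of agent $i$ is $E_i$. A weak order is \emph{dichotomous} if it has at most two classes. A \emph{lower set} of an agent is the union of a final segment of her list, possibly all of it. She weakly SD-prefers $p$ to $p'$ if $p(L)\le p'(L)$ for each of her lower sets $L$. The preference is strict if one of these inequalities is strict.

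\paragraph{Efficiency}
A lottery \emph{dominates} another if every agent weakly SD-prefers it and some agent strictly does. An undominated lottery is \emph{SD-efficient}. A lottery is \emph{ex post efficient} if its support contains only Pareto optimal alternatives.

Replacing a pair $a,b$ by a pair $a',b'$ is an \emph{improving exchange} if $\frac12a'+\frac12b'$ dominates $\frac12a+\frac12b$. The \emph{count} of a set is the number of members of the pair that lie in it, with multiplicity. Thus an exchange is improving if it raises the count of no agent's lower set and lowers at least one such count. A lottery is \emph{exchange efficient} if no pair $a,b$ in its support has an improving exchange. SD-efficiency implies exchange efficiency, since an exchange can be applied to a small amount of probability. Taking $a=b$ shows that exchange efficiency implies ex post efficiency. A PSCF has one of these properties if all its outcomes do.

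\paragraph{Participation}
A PSCF satisfies \emph{strong SD-participation} if
\[
f(P+i)(L)\le f(P)(L)\qquad\text{for every $P$, every new agent $i$, and every lower set $L$ of $i$.}
\]
\emph{Very strong SD-participation} also requires a strict gain whenever one is possible. \emph{SD-participation} requires only that $i$ never strictly SD-prefers $f(P)$ to $f(P+i)$.

\paragraph{Fairness}
For $\alpha>0$, a PSCF satisfies \emph{$\alpha$-fair share} if $f(P)(E_i)\ge\alpha/|P|$ for every agent $i$ of every profile $P$. \emph{Fair share} is the case $\alpha=1$. It satisfies \emph{proportional share} if $f(P)(\bigcup_{i\in S}E_i)\ge|S|/|P|$ for every set $S$ of agents of $P$.

\section{Guards and Testers}\label{sec:grid}

This section gives the basic construction. We will apply it repeatedly to parts of a lottery, so we state it for measures whose total weight can vary.

\begin{definition}
Let $V$ be a finite set and $\T$ a family of subsets of $V$. A \emph{scheme} on $(V,\T)$ assigns a nonnegative measure $\varphi_P$ on $V$ to each profile $P$ over $V$, including the empty profile, such that:
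\begin{enumerate}
\item[(S1)] $\varphi_{P+i}(L)\le\varphi_P(L)$ for every lower set $L$ of $i$, including $L=V$;
\item[(S2)] no pair in $\supp\varphi_P$ has an exchange that is improving for $P$ and preserves the count of every $T\in\T$.
\end{enumerate}
\end{definition}

The members of $\T$ will be the first classes of dichotomous agents who are always present. Fix the constants
\[
q=2\cdot10^8,\qquad k=500q,\qquad \theta=100/q,\qquad G=4\cdot10^4\cdot2^{q^2}+3.
\]
Let $X=[q]^2$ be the set of \emph{rows}, $Y=[k]$ the set of \emph{columns}, and $\Lambda=\{0,1\}^G$ the set of \emph{labels}. The \emph{grid} is $V=X\times Y\times\Lambda$. We identify a column, a row, or a set of rows with the set of alternatives it contains. Let $\T$ consist of all rows and all columns.

\begin{proposition}\label{prop:grid}
Let $\varphi$ be a scheme on the grid and let $v=\varphi_\emptyset(V)$. There is a profile $P$ with at most $G+4$ agents such that
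\[
\varphi_P(x)\le\frac{1-1/k}{q^2}\,v\ \text{ for some row $x$,}\quad\text{or}\quad
\varphi_P(y)\le\frac{1-1/k}{2k^2}\,v\ \text{ for some column $y$.}
\]
\end{proposition}

The rest of the section proves this. The case $v=0$ is trivial, so we scale to $v=1$. We assume throughout that the first conclusion fails for every profile with at most $G+4$ agents, and we consider only such profiles. For a set $J$ of $|J|$ rows, put
\[
w(J)=(1-1/k)\,|J|/q^2,\qquad \sigma_P(J)=\varphi_P(J)-w(J).
\]
By (S1), $\varphi_P(V)\le1$. Hence the \emph{surplus} $\sigma_P$ is a nonnegative measure on the rows, with total at most $1/k$.

A \emph{block} is a set of rows $\{c\}\times[q]$. A \emph{slice} of a union $H$ of blocks is a set $H\cap([q]\times\{c\})$. A \emph{configuration} consists of
\begin{itemize}
\item a column $K$;
\item distinct blocks $J_0,J_1,J_2$, with union $H$, and distinct slices $J_3,J_4$ of $H$;
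\item sets of rows $R_1,\dots,R_G$ and distinct indices $s_1,\dots,s_4\in[G]$ with $R_{s_i}=J_i$.
\end{itemize}
Let $\Lambda_s$ be the set of alternatives whose label has bit $s$ equal to $1$. For $s\in[G]$, agent $s$ is a \emph{guard} with preferences
\[
s:\quad *,\ \ R_s\setminus\Lambda_s,\ \ R_s\cap\Lambda_s .
\]
In particular, $R_s$ is one of her lower sets. We write $g_i$ for guard $s_i$.

Pair the index $1$ with $2$ and the index $3$ with $4$, and let $i'$ be the partner of $i$. Put $H_1=H_2=V$, $H_3=H_4=H$, and $M_i=H_i\setminus(J_{i'}\cup K)$. For $i\in[4]$, agent $G+i$ is a \emph{tester} with preferences
\[
t_i:\quad *,\ \ M_i\cap\Lambda_{s_i},\ \ M_i\setminus\Lambda_{s_i},\ \ J_{i'}\setminus K,\ \ K\setminus J_{i'},\ \ J_{i'}\cap K .
\]
Her lower sets include $J_{i'}\cap K$, $K$, $J_{i'}\cup K$, and $H_i\cup K$. Let $Z$ be the profile of all guards, let $\mathcal B=\{Z,\,Z-g_3,\,Z-g_4\}$, and write $B^*=B+t_1+t_2$.

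The idea is as follows. Guard $g_i$ and tester $t_i$ disagree about bit $s_i$ on $J_i\setminus K$. Efficiency reduces this disagreement by moving the weight of column $K$ into the rows $J_i$. The partner $t_{i'}$ benefits from that move and must keep her gain when she joins. The same holds with the roles reversed, but $K$ cannot lie in both $J_i$ and $J_{i'}$. So $K$ becomes very light, unless the scheme has put surplus on the right rows in advance. The first lemma makes this precise. Define
\[
e_P(J)=\varphi_P(J\cup K)-w(J)=\sigma_P(J)+\varphi_P(K\setminus J).
\]

\begin{lemma}\label{lem:conflict}
Suppose that either
\begin{enumerate}
\item[(I)] $B\in\mathcal B$, $i\in\{1,2\}$, and $\varphi_B(K)\le100/k$; or
\item[(II)] $B=Z^*$, $i\in\{3,4\}$, and $\varphi_B(K)\le4\theta/k$.
\end{enumerate}
Then
\[
e_{B+t_i+t_{i'}}(J_i)\ \le\ \sigma_{B-g_i+t_i}(J_i)+\varphi_B(J_{i'}\cap K).
\]
\end{lemma}

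\begin{proof}
Let $p=\varphi_{B+t_i}$. We first show that $p(K\setminus(J_i\cup J_{i'}))=0$. Suppose instead that $b=(x',K,\ell')\in\supp p$ with $x'\notin J_i\cup J_{i'}$.

In case (I), let $C=J_i$. In case (II), let $C$ be a single row of $J_i$: the one in $J_1$ if $x'\in J_1$, the one in $J_2$ if $x'\in J_2$, and the one in $J_0$ otherwise. We have $100/k=0.2/q$ and $4\theta/k=0.8/q^2$. As $K$ is a lower set of $t_i$, in both cases
\[
p(K)\le\varphi_B(K)<w(C)\le p(C).
\]
So there is $a=(x,y,\ell)\in\supp p$ with $x\in C$ and $y\ne K$.

Replace $a,b$ by $a'=(x',y,\lambda)$ and $b'=(x,K,\lambda')$, with labels chosen as follows. Bit $s_i$ is $1$ in $\lambda$ and $0$ in $\lambda'$. In case (II), $\lambda$ copies bits $s_1,s_2$ from $\ell$, and $\lambda'$ copies them from $\ell'$. All other bits are $0$. The exchange preserves the count of every row and column. We check each agent.
\begin{itemize}
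\item Tester $t_i$ is indifferent between $b$ and $b'$, which both lie in $K\setminus J_{i'}$. We have $a\in M_i$, while $a'$ lies in $M_i\cap\Lambda_{s_i}$ or in her class $*$. So she weakly prefers $a'$ to $a$, and strictly if $\ell_{s_i}=0$.
\item In case (II), the agents $g_1,g_2,t_1,t_2$ care only about the column, the bits $s_1,s_2$, and whether the row is in $J_1$, in $J_2$, or in neither. They are indifferent between $a$ and $a'$, and between $b$ and $b'$.
\item For every remaining guard $s$, including $g_i$, neither $a'$ nor $b'$ lies in $R_s\cap\Lambda_s$. Comparing alternatives in the same row, she weakly prefers $b'$ to $a$ and $a'$ to $b$. Guard $g_i$ strictly prefers $b'$ to $a$ if $\ell_{s_i}=1$.
\end{itemize}
The exchange is improving for either value of $\ell_{s_i}$, contrary to (S2).

It follows that $p(J_i\cup K)=p(J_i)+p(J_{i'}\cap K)$. Now $J_i$ is a lower set of $g_i$, and $J_{i'}\cap K$ is a lower set of $t_i$. By (S1),
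\[
p(J_i\cup K)\le\varphi_{B-g_i+t_i}(J_i)+\varphi_B(J_{i'}\cap K).
\]
Since $J_i\cup K$ is a lower set of $t_{i'}$, the bound remains valid when she joins. Subtracting $w(J_i)$ gives the claim. \qed
\end{proof}

Next we show that the scheme cannot prepare for every configuration. The profile $B-g_i+t_i$ does not identify $J_i$, because the guard who links bit $s_i$ to these rows is absent. A guard whose tester is absent is hard to tell apart from the many other guards.

\begin{lemma}\label{lem:hide}
There is a configuration such that, for all $B\in\mathcal B$ and $i\in\{1,2\}$,
\begin{align*}
&\text{(a)}\ \ \varphi_B(K)\le100/k, &&\text{(b)}\ \ \varphi_B(J_i\cap K)\le\theta/k,\\
&\text{(c)}\ \ \sigma_{B-g_i+t_i}(J_i)\le\theta/k, &&\text{(d)}\ \ \sigma_{B^*}(J_0)\le\theta/k,
\intertext{and, for $i\in\{3,4\}$ and $W_i=Z^*-g_i+t_i$,}
&\text{(e)}\ \ \varphi_{Z^*}(J_i\cap K)\le\theta\,\varphi_{Z^*}(K), &&\text{(f)}\ \ \sigma_{W_i}(J_i)\le\theta\,\sigma_{W_i}(H).
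\end{align*}
\end{lemma}

\begin{proof}
Choose $\omega=(K,J_0,\dots,J_4)$ uniformly. Independently, choose distinct indices $s_1,\dots,s_4$ uniformly, and a list of $G$ independent uniform subsets of $X$. Then \emph{plant} $J_i$ at position $s_i$, overwriting the entry there, to obtain $R_1,\dots,R_G$. The lemma lists $22$ inequalities, so it suffices to show that each fails with probability less than $1/40$.

Fix one inequality and let $P$ be the profile it refers to. Call $i\in[4]$ \emph{exposed} if $t_i$ is present in $P$ or $g_i$ is absent from $P$. Whether the inequality holds is determined by $\omega$, the list, and the indices $s_i$ for exposed $i$. In the \emph{ideal experiment}, we plant $J_i$ only for exposed $i$.

We first compare the two experiments. Condition on $\omega$ and on three of the indices. The fourth index is uniform on $G-3$ positions, whose entries are independent and uniform on $S=2^{q^2}$ values. Planting a given value at that index gives these entries the density $SN/(G-3)$ relative to the unplanted law, where $N$ is the number of occurrences of the value. Under the unplanted law, this density has mean $1$ and variance less than $S/(G-3)$. The total variation distance is therefore at most
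\[
\tfrac12\sqrt{S/(G-3)}=1/400.
\]
Undoing the unexposed plantings one at a time changes the probability of failure by at most $1/100$ in total.

In the ideal experiment, condition on the original list, on all four indices, and on the data in the second column below. This determines $P$. The set being tested is then uniform on a family of pairwise disjoint candidates.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
 & conditioned on & tested set & candidates\\
\midrule
(a) & nothing further & $K$ & $k$\\
(b) & nothing further & $J_i\cap K$ & $qk$\\
(c) & $K,J_{i'}$ & $J_i$ & $q-1$\\
(d) & $K,J_1,J_2$ & $J_0$ & $q-2$\\
(e) & $K,J_0,J_1,J_2$ & $J_i\cap K$ & $q$, all inside $K$\\
(f) & $K,J_0,J_1,J_2,J_{i'}$ & $J_i$ & $q-1$, all inside $H$\\
\bottomrule
\end{tabular}
\end{center}
Both $\varphi_P$ and $\sigma_P$ are nonnegative, with totals at most $1$ and $1/k$. So at most a $1/100$ fraction of the candidates violate (a) or (b). In each of (c)--(f), at most $1/\theta=q/100$ candidates violate the inequality. In the real experiment, the probability of failure is thus at most $\frac{q}{100(q-2)}+\frac1{100}<\frac1{40}$. \qed
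\end{proof}

\begin{proof}[of Proposition~\ref{prop:grid}]
Take the configuration of Lemma~\ref{lem:hide}. Since $J_i$ and $J_{i'}$ are disjoint and surpluses are nonnegative,
\begin{equation}\label{eq:split}
\varphi_P(K)\le\varphi_P(K\setminus J_i)+\varphi_P(K\setminus J_{i'})\le e_P(J_i)+e_P(J_{i'}).
\end{equation}
Let $B\in\mathcal B$. By (a)--(c) and case (I) of Lemma~\ref{lem:conflict}, we have $e_{B^*}(J_i)\le2\theta/k$ for $i=1,2$. Together with \eqref{eq:split} and (d), this gives
\begin{equation}\label{eq:round}
\varphi_{B^*}(K)\le\frac{4\theta}{k},\qquad
e_{B^*}(H)\le e_{B^*}(J_1)+e_{B^*}(J_2)+\sigma_{B^*}(J_0)\le\frac{5\theta}{k}.
\end{equation}

Now let $i\in\{3,4\}$. The profile $W_i$ arises from $(Z-g_i)^*$ by adding $t_i$, who has the lower set $H\cup K$. Hence
\[
\sigma_{W_i}(H)\le e_{W_i}(H)\le e_{(Z-g_i)^*}(H)\le5\theta/k .
\]
By \eqref{eq:round}, case (II) of Lemma~\ref{lem:conflict} applies. For $P=Z^*+t_3+t_4$, it combines with (e) and (f) to give $e_P(J_i)\le5\theta^2/k+4\theta^2/k$. Finally, by \eqref{eq:split},
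\[
\varphi_P(K)\le\frac{18\theta^2}{k}=\frac{0.45}{k^2}\le\frac{1-1/k}{2k^2}.
\]
This is the second conclusion of the proposition. \qed
\end{proof}

\section{Fair Share}

Proposition~\ref{prop:grid} uses many guards to obtain a slight loss. We now nest the grid inside itself. The losses then multiply, while the numbers of guards only add. Put
\[
M=2k^2/q^2=500{,}000,\qquad \beta=q^2M+k=2k^2+k,\qquad \gamma=\frac{1-1/k}{2k^2}.
\]
The essential inequality is
\begin{equation}\label{eq:gap}
\beta\gamma=\Bigl(1+\frac1{2k}\Bigr)\Bigl(1-\frac1k\Bigr)<1 .
\end{equation}
Let $V_0$ be a singleton and $\T_0=\{V_0\}$. Define
\[
V_{h+1}=(X\times[M]\times V_h)\times(Y\times V_h)\times\Lambda .
\]
Write its elements as $((x,j,u),(y,u'),\ell)$. A \emph{part} of $V_{h+1}$ is a subset obtained by fixing either $(x,j)$ or $y$. Its \emph{inner coordinate} is $u$ in the first case and $u'$ in the second. For each part $U$ and each $T\in\T_h$, the family $\T_{h+1}$ contains the set of elements of $U$ whose inner coordinate lies in $T$. There are $\beta$ parts, so $|\T_h|=\beta^h$.

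\begin{lemma}\label{lem:nest}
For every scheme $\varphi$ on $(V_h,\T_h)$, there are a profile $P$ with at most $h(G+4)$ agents and a set $T\in\T_h$ such that $\varphi_P(T)\le\gamma^h\varphi_\emptyset(V_h)$.
\end{lemma}

\begin{proof}
The case $h=0$ is trivial. Assume the claim for $h$. Let $\varphi$ be a scheme on $(V_{h+1},\T_{h+1})$ and put $v=\varphi_\emptyset(V_{h+1})$.

View a profile over the grid as a profile over $V_{h+1}$ whose agents care only about $(x,y,\ell)$. Assign to it the marginal of $\varphi$ on these coordinates. This assignment inherits (S1). For (S2), consider an exchange on the grid that preserves row and column counts. It lifts to $V_{h+1}$ if we let $(j,u)$ move with the row and $u'$ move with the column, and the lift preserves the count of every member of $\T_{h+1}$. So we have a scheme on the grid.

Apply Proposition~\ref{prop:grid} to it. If the result is a row, take the lightest of its $M$ parts. In either case, we obtain a profile $P_1$ with at most $G+4$ agents and a part $U$ with $\varphi_{P_1}(U)\le\gamma v$.

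Next, turn a profile $P$ over $V_h$ into a profile $\widehat P$ over $V_{h+1}$. Each agent puts $V_{h+1}\setminus U$ in a new first class and ranks $U$ by the inner coordinate. Names are shifted by a fixed amount to avoid those in $P_1$. Let $\psi_P$ be the restriction of $\varphi_{P_1+\widehat P}$ to $U$, projected to the inner coordinate.

Lower sets in $V_h$, including $V_h$ itself, lift to lower sets inside $U$. Hence $\psi$ satisfies (S1). An exchange violating (S2) for $\psi$ lifts to an exchange in $U$ that changes only inner coordinates. The agents of $P_1$ are indifferent to it, and it preserves all counts in $\T_{h+1}$. It would therefore violate (S2) for $\varphi$.

Thus $\psi$ is a scheme on $(V_h,\T_h)$ with $\psi_\emptyset(V_h)\le\gamma v$. By induction, $\psi_P(T)\le\gamma^{h+1}v$ for some $T\in\T_h$ and some $P$ with at most $h(G+4)$ agents. The profile $P_1+\widehat P$ and the member of $\T_{h+1}$ given by $U$ and $T$ prove the claim. \qed
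\end{proof}

\begin{theorem}\label{thm:fair}
There is $\delta>0$ with the following property. For every sufficiently large $n$, there is $m(n)$ such that, if a PSCF $f$ on at least $m(n)$ alternatives is exchange efficient and satisfies strong SD-participation, then
\[
f(P)(E_i)\le n^{-1-\delta}
\]
for some profile $P$ with at most $n$ agents and some dichotomous agent $i$ of $P$.
\end{theorem}

\begin{proof}
By \eqref{eq:gap}, $\gamma=\beta^{-1-2\delta}$ for some $\delta>0$. Let $h$ be the largest integer with $\beta^h+h(G+4)\le n$. For large $n$ we have $\beta^h\ge n/(2\beta)$, and so
\[
\gamma^h\le(2\beta/n)^{1+2\delta}\le n^{-1-\delta}.
\]
Set $m(n)=|V_h|$ and regard $V_h$ as a subset of $A$. Let $D$ be a profile that contains, for each $T\in\T_h$, one agent with the list $T,\,*$.

Given a profile $P$ over $V_h$, let each agent put $A\setminus V_h$ in a new first class, and shift the names to avoid those in $D$. Let $\varphi_P$ be the restriction of $f(D+P)$ to $V_h$. Strong SD-participation gives (S1). The agents of $D$ are indifferent to exchanges that preserve all counts in $\T_h$, so exchange efficiency gives (S2). Lemma~\ref{lem:nest} now yields $P$ and $T\in\T_h$ with $|D+P|\le n$ and $f(D+P)(T)\le\gamma^h$. The set $T$ is the first class of an agent of $D$. \qed
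\end{proof}

The agent in Theorem~\ref{thm:fair} receives at most an $n^{-\delta}$ fraction of her fair share. As she is dichotomous, all remaining probability goes to her worst alternatives.

\begin{corollary}
For every $\alpha>0$ and all sufficiently large $m$, no PSCF on $m$ alternatives satisfies SD-efficiency, strong SD-participation, and $\alpha$-fair share.
\end{corollary}

\section{Proportional Share}

For proportional share, a simpler arrangement of guards and testers is enough. The notation of this section is independent of that of Section~\ref{sec:grid}.

\begin{theorem}\label{thm:prop}
No PSCF satisfies exchange efficiency, strong SD-participation, and proportional share in either of the following settings:
\begin{enumerate}
\item[(i)] $m\ge253$ and all weak orders are allowed;
\item[(ii)] $m$ is sufficiently large and only weak orders with at most three classes are allowed.
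\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $f$ has the three properties. We treat both settings together and choose the parameters at the end.

\smallskip\noindent\emph{Construction.}
Take a set $X$ of $r$ rows and a set $Y$ of columns, divided into \emph{stages} $Y_1,\dots,Y_\tau$ of sizes $k_1,\dots,k_\tau$. Let $A$ consist of the grid $X\times Y\times\{0,\dots,\tau\}$ and a nonempty set $O$ of outside alternatives. The third grid coordinate is the label.

Let $J_1,\dots,J_\tau$ be disjoint nonempty sets of rows. Put $H_j=J_1\cup\dots\cup J_j$ and $H_0=\emptyset$. Let $\Lambda_j$ be the set of alternatives with label $j$, and let $F_j=J_j\cap\Lambda_j$. Define
\[
\rho=\tau+2,\quad c_j=\tau+1+\sum_{s<j}k_sw_s,\quad w_j=5c_j,\quad
W=\rho r+\sum_{j}k_jw_j+\tau+1 .
\]
We use the following agents, whose names do not depend on $J_1,\dots,J_\tau$.
\begin{center}
\begin{tabular}{l@{\qquad}l}
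$W^2$ outside agents: & $O,\ *$\\
$\rho$ row agents for each row $x$: & $x,\ *$\\
$w_j$ column agents for each $y\in Y_j$: & $y\setminus H_{j-1},\ *,\ H_{j-1}$\\
a guard $g_j$ for each stage $j$: & $*,\ H_j\setminus F_j,\ F_j$\\
a tester $t_y$ for each $y\in Y_j$: & $\Lambda_j\setminus y,\ *,\ y$
\end{tabular}
\end{center}
These are the preferences for (ii). For (i), we split the last class $H_{j-1}$ of a column agent into $J_{j-1},\dots,J_1$. We also give $g_j$ the list $*,\,J_j\setminus F_j,\,F_j,\,J_{j-1},\dots,J_1$.

Let $Q$ contain all agents except the testers. For $y\in Y_j$, let $P_y$ contain the outside agents, the row agents, the column agents of stages $1,\dots,j$, the guards $g_1,\dots,g_{j-1}$, and $t_y$. Note that $P_y$ does not depend on $J_j,\dots,J_\tau$.

\smallskip\noindent\emph{Accounting.}
Every profile $P$ below contains all outside agents and all row agents, and has at most $W^2+W$ agents. Put $\mu_P=(W^2+W)f(P)$. For a subset $C$ of the grid, proportional share gives
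\begin{equation}\label{eq:account}
\bigl|\{i:E_i\cap\supp\mu_P\subseteq C\}\bigr|\ \le\ \mu_P(C)\ \le\ 1+\bigl|\{i:E_i\cap C\ne\emptyset\}\bigr|.
\end{equation}
The lower bound is immediate. For the upper bound, suppose that $N$ agents have a first class meeting $C$, so that $N\le W$. The guarantee of the other agents gives $f(P)(C)\le N/|P|\le N/W^2$, and hence $\mu_P(C)\le N+N/W$.

By \eqref{eq:account}, the surplus $\sigma_P(J)=\mu_P(J)-\rho|J|$ is a nonnegative measure on the rows. The first classes of the column agents of stage $j$ avoid $H_{j-1}$. So \eqref{eq:account} also gives, for $y\in Y_j$,
\begin{equation}\label{eq:surplus}
\sigma_{P_y}(H_{j-1})\le c_j,\qquad \sigma_{P_y}(X)\le c_j+k_jw_j=(5k_j+1)c_j .
\end{equation}

\smallskip\noindent\emph{The exchange.}
Let $y\in Y_j$. We claim that $f(Q+t_y)$ vanishes on $J_j\setminus y$ or on $y\setminus H_j$. Otherwise its support contains $a=(x,y',\ell)$ and $b=(x',y,\ell')$ with $x\in J_j$, $y'\ne y$, and $x'\notin H_j$. Replace them by $a'=(x',y',j)$ and $b'=(x,y,0)$. Row counts are preserved, so outside agents and row agents are indifferent.
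\begin{itemize}
\item For a column agent, we need only check that the count of her first class does not fall. Agents of column $y$ rank $b'$ first. If an agent of column $y'\in Y_s$ ranks $a$ first, then $s\le j$, so she also ranks $a'$ first. Other columns are unaffected.
\item Each proper lower set of a guard $g_s$ is a set of rows, or the disjoint union of such a set with $F_s$. Neither $a'$ nor $b'$ lies in any $F_s$. So no guard loses, and $g_j$ gains if $\ell=j$.
\item The tester is indifferent between $b$ and $b'$ and ranks $a'$ first. She gains if $\ell\ne j$.
\end{itemize}
The exchange is improving, which proves the claim.

Suppose that $f(Q+t_y)$ vanishes on $J_j\setminus y$. Apply \eqref{eq:account} to the row agents of $J_j$ and the column agents of $y$. As $y$ is a lower set of $t_y$, we get
\begin{equation}\label{eq:costly}
\mu_Q(y)\ge\mu_{Q+t_y}(y)\ge w_j+\rho|J_j| .
\end{equation}

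Suppose instead that it vanishes on $y\setminus H_j$. Applying \eqref{eq:account} to the row agents of $H_j$ and the column agents of $y$ gives $\sigma_{Q+t_y}(H_j)\ge w_j$. For $s=j,\dots,\tau$ in this order, delete $g_s$ and the column agents of stage $s+1$, if any. This leads to $P_y$.

In setting (i), every deleted agent has the lower set $H_j$, so $\sigma_{P_y}(H_j)\ge w_j$. In setting (ii), the agents deleted in step $s$ have the lower set $H_s$, so that step does not decrease the surplus of $H_s$. Passing from $H_s$ to $H_{s+1}$ does not decrease the surplus either, so $\sigma_{P_y}(H_\tau)\ge w_j$. Put $J_j^+=J_j$ in (i), and $J_j^+=J_j\cup\dots\cup J_\tau$ in (ii). In both settings, \eqref{eq:surplus} yields $\sigma_{P_y}(J_j^+)\ge4c_j$.

Call $y\in Y_j$ \emph{costly} if $\sigma_{P_y}(J_j^+)<4c_j$. We have shown that costly columns satisfy \eqref{eq:costly}. By \eqref{eq:account}, every $y\in Y_j$ has $\mu_Q(y)\ge w_j$, and the whole grid has $\mu_Q$-weight at most $W$. Since $\tau+1<\rho$, it follows that
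\begin{equation}\label{eq:budget}
\sum_{j=1}^{\tau}|J_j|\cdot\bigl|\{y\in Y_j: y\text{ is costly}\}\bigr|\ \le\ r .
\end{equation}

\smallskip\noindent\emph{Setting (i).}
Take $r=6$, $\tau=5$, and $(k_1,\dots,k_5)=(2,2,1,1,1)$. The grid has $6\cdot7\cdot6=252$ alternatives. We choose single rows $J_1,\dots,J_5$ in turn. By \eqref{eq:surplus}, for each $y\in Y_j$ at most $\lfloor(5k_j+1)/4\rfloor=k_j$ rows have surplus at least $4c_j$ in $P_y$. The five stages thus exclude at most $4,4,1,1,1$ rows, while $6,5,4,3,2$ rows are still unused. We can therefore make all seven columns costly, contrary to \eqref{eq:budget}.

\smallskip\noindent\emph{Setting (ii).}
Take $\tau=15$, $r=7\cdot2^{15}$, and $k_j=2^j$. Choose the disjoint sets $J_j$, of sizes $2^{15-j}$, uniformly at random. Given $J_1,\dots,J_{j-1}$, the profile $P_y$ is fixed for each $y\in Y_j$. The set $J_j^+$ is then a uniform sample of fewer than $2^{16-j}$ out of at least $6\cdot2^{15}$ rows. By \eqref{eq:surplus}, its expected surplus is at most
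\[
\frac{2^{16-j}}{6\cdot2^{15}}\,(5\cdot2^j+1)\,c_j\le2c_j .
\]
By Markov's inequality, each column is costly with probability at least $1/2$. The left side of \eqref{eq:budget} therefore has expectation at least $15\cdot2^{14}>r$, a contradiction. \qed
\end{proof}

RMEC shows that exchange efficiency cannot be weakened to ex post efficiency in either theorem, and Borda shows that a fairness condition is needed. A standard refinement of the Nash product rule shows that strong SD-participation cannot be weakened to SD-participation.

\begin{proposition}\label{prop:nash}
For every $m$, some PSCF satisfies SD-efficiency, proportional share, and SD-participation.
\end{proposition}

\begin{proof}
Let $u_i(p)$ be the expected number of alternatives that $i$ ranks strictly below the outcome of $p$. Put $U_i(p)=(\log p(E_i),\,u_i(p))$ and let $f(P)$ maximize $\sum_iU_i$ lexicographically. If $p(E_i)>0$, then a weak SD-improvement for $i$ weakly raises $U_i$, and a strict one strictly raises it. This gives SD-efficiency.

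If $i$ strictly preferred $f(P)$ to $f(P+i)$, then $f(P)$ would have a larger value of $U_i$ and at least as large a sum for the other agents. This contradicts the choice of $f(P+i)$.

For proportional share we follow~\cite{BBG22}. The first-order conditions for $p=f(P)$ give $\sum_{i:a\in E_i}1/p(E_i)=|P|$ for each $a\in\supp p$. Multiply by $p(a)$, sum over $a\in\bigcup_{i\in S}E_i$, and drop the terms with $i\notin S$. The result is $|S|\le|P|\cdot p(\bigcup_{i\in S}E_i)$. \qed
\end{proof}

\section{Discussion}

With ties and enough alternatives, a rule can have any two of SD-efficiency, strong SD-participation, and fair share, but not all three. In particular, RMEC cannot be repaired by replacing each outcome with an SD-efficient lottery that all agents weakly prefer. Every such repair keeps fair share, so it must lose strong SD-participation. The same applies to RSD.

\paragraph{Open questions}
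Our exponent $\delta$ is below $10^{-13}$, and we have not optimized it. The main remaining question is the largest share, as a function of $n$ alone, that an SD-efficient rule with strong SD-participation can guarantee. Our proof does not exclude an inverse polynomial guarantee. We also do not know the least number of alternatives for which either impossibility holds, or whether three indifference classes suffice for the impossibility with fair share.

\end{document}
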